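# A Short Proof of Consistency for Network Tomography From Delay Covariance

Claude

*Autonomous unpublished manuscript*

***Abstract*—Duffield and Lo Presti showed that a logical multicast tree and its link delay variances can be estimated consistently from end-to-end delay covariances. We give a short, self-contained proof in their model: probes are independent and identically distributed, and link delays are independent, with positive variances and finite fourth moments. One induction shows that their grouping algorithm eventually creates every true link, and that the estimated variance of every other link tends to zero. Pruning at a positive threshold that differs from the link variances therefore recovers the correspondingly pruned tree. Nonbinary trees, ties, and bounded negative weights need no separate treatment. We also give short proofs of asymptotic normality, and of minimum asymptotic variance among weights that sum to one.**

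***Index Terms*—Consistency, hierarchical clustering, multicast, packet delay, topology inference.**

## I. Introduction

### A. Background and Motivation

Two receivers of a multicast probe share the delay that it incurs before their paths separate. If link delays are independent, the covariance of the two end-to-end delays is the total variance of the shared links. Duffield and Lo Presti [6] based an inference method on this fact. It repeatedly merges the two groups of receivers with the largest estimated covariance, and then prunes links of small estimated variance.

Their main result is that this method is consistent for the topology [6, Theorems 9–11], and that the underlying variance estimators are consistent and asymptotically normal [6, Theorems 1, 2, 4, and 8].

The topology proof in [6] has several layers. An algorithm for exact covariances is first verified on binary trees. It is then verified on general trees, using a tie-breaking rule and a list of four possible failures. The run on measured data is compared with the exact run, which requires another argument about ties. This comparison is written out for binary trees, and the extensions to general and pruned trees are stated without separate proofs.

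### B. Contribution

We replace these layers by one invariant of the run on measured data:

*The receivers below any link either lie within one current group or form a union of current groups.*

The invariant makes the true covariance constant between any two current groups. Every score is then accurate, provided that its weights are bounded and sum to one. Accurate scores in turn preserve the invariant, and the same step identifies the variance of each new link. This is Theorem 2. Its proof uses no reference run and no information about the order of the merges.

Consistency of the topology estimator (Theorem 3) follows from the strong law of large numbers, once the weights are known to be bounded. We check this for both weighting rules of [6]. The variance estimators are treated in Theorem 1, with and without loss at once, and without the delta method or Lagrange multipliers.

Section II gives the model, which is assumed throughout. Sections III and IV state the results, and the Appendix contains the proofs. No result of [6] is used. We do not revisit its computational formula for binary trees or its analysis of misclassification [6, Theorems 5, 12, and 13].

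### C. Related Work

Grouping algorithms for multicast trees were first developed for loss measurements [12], [5]. Ni and Tatikonda [11] analyze a version with equal weights. They use induction on the number of receivers for binary trees, and a modified algorithm for general trees. Gronau and Moran [8] establish robustness for a closely related family of phylogenetic algorithms. Bhamidi, Rajagopal, and Roch [3] obtain sample-size bounds for a different algorithm.

The closest quantitative result is that of Gray, Modell, Rubin-Delanchy, and Whiteley [7, Theorem 1]. For average linkage, they bound the error in the merge heights when the input error is less than half the shortest branch. Theorem 2 has the same threshold for convex weights. In that case it should be regarded as a streamlined form of known results.

The shortest related argument that we know comes from clustering: a well-separated cluster is completed before any part of it merges with an outsider, since an internal merge would score higher. See [2, Theorem 2], [10, Lemma 5], and [4]. The middle step of our induction is this argument. The fact that an exact ultrametric is constant between clusters goes back at least to Johnson [9].

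The clustering argument alone does not prove the theorem of [6]. It relies on scores that respect the ordering of the individual similarities, whereas the optimal weights in [6] can be negative. It also leaves the link lengths, on which pruning depends, to be analyzed separately. Our simplification is to apply it to all links at once, together with Johnson's observation. The accuracy of the scores and of the link lengths then comes out of the same induction.

## II. Delay Trees and Covariance Estimation

### A. Tree Model

Let $\mathcal T$ be a finite tree with root $0$ and leaf set $R$, where $\#R\ge2$. Every node other than the root and the leaves has at least two children. We call $\mathcal T$ **binary** if all these nodes have exactly two children and the root has one. Link $k$ joins the node $k\ne0$ to its parent $f(k)$.

The **clade** $R(k)$ of link $k$ is the set of leaves at or below $k$. Any two clades are nested or disjoint, and distinct links have distinct clades. The clades, ordered by inclusion, determine $\mathcal T$, so we identify a tree with its family of clades.

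Contracting a link that does not end at a leaf deletes its clade. The **pruned tree** $\mathcal T^\varepsilon$ thus consists of the singletons and the clades whose link variance exceeds $\varepsilon$.

### B. Delay Model

For each probe, link $k$ has a delay $D_k$ with variance $r_k>0$ and finite fourth moment. The link transmits the probe with positive probability and otherwise drops it. All delays and transmission events are independent, and successive probes are independent and identically distributed. This is the canonical model of [6], with $D_k$ having the law of the delay conditioned on transmission.

Let $X_k$ be the sum of the delays from the root to $k$, and let $s_k=\operatorname{Var}(X_k)$. Receiver $i$ observes $X_i$ if the probe reaches it. For nonempty $U\subseteq R$, put

$$\sigma(U)=\sum_{k:\,R(k)\supseteq U}r_k. \tag{1}$$

By independence, for all $i,j\in R$,

$$s_{ij}:=\operatorname{Cov}(X_i,X_j)=\sigma(\{i,j\}). \tag{2}$$

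### C. Covariance Estimation

After $n$ probes, let $\hat s_{ij}$ be the unbiased sample covariance of $X_i$ and $X_j$ over the probes that reach both receivers. We allow $i=j$. The strong law gives $\hat s_{ij}\to s_{ij}$ almost surely (a.s.).

Write $Z_i=X_i-\mathrm E X_i$. Let $\beta_{ij}$ and $\beta_{ij\ell m}$ be the probabilities that a probe reaches all the indicated receivers. Define a matrix indexed by the unordered pairs of distinct receivers:

$$G_{ij,\ell m}=\frac{\beta_{ij\ell m}}{\beta_{ij}\beta_{\ell m}}\operatorname{Cov}(Z_iZ_j,Z_\ell Z_m). \tag{3}$$

Without loss, this is the matrix $C$ of [6].

Let $\hat G$ be its empirical version. The probabilities are replaced by observed frequencies, and the moments by sample moments over the probes that reach $i,j,\ell,m$. Only moments of order at most four occur, so $\hat G\to G$ a.s. Normalizing factors that tend to one make no difference.

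Whenever an estimator is undefined, we give it a fixed default value: zero for a covariance, and uniform for a vector of weights.

## III. Delay-Variance Estimation

### A. Minimum Variance Estimation

Let $Q(k)$ be the set of pairs of distinct receivers whose nearest common ancestor is $k$. For these pairs, $s_{ij}=s_k$.

A **weight vector** on a nonempty set $Q$ of pairs is a vector $\mu\in\mathbb R^Q$ with $\mu\cdot\mathbf 1=1$. We write $\mu\cdot\hat s=\sum_{\{i,j\}\in Q}\mu_{ij}\hat s_{ij}$, and $G_Q$ for the principal submatrix of $G$ on $Q$. Set

$$\mu^*(G_Q)=\frac{G_Q^{-1}\mathbf 1}{\mathbf 1\cdot G_Q^{-1}\mathbf 1}. \tag{4}$$

*Theorem 1:* In the model of Section II, the following hold.

(i) The vector $\sqrt n(\hat s_{ij}-s_{ij})$, indexed by pairs of distinct receivers, converges in distribution to $N(0,G)$. The matrix $G$ is positive definite.

(ii) Among weight vectors on $Q$, the quantity $\mu\cdot G_Q\mu$ is uniquely minimized by $\mu^*(G_Q)$. The minimum is $v_Q=(\mathbf 1\cdot G_Q^{-1}\mathbf 1)^{-1}$. Moreover, $\mu^*(\hat G_Q)\to\mu^*(G_Q)$ a.s.

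(iii) Let $Q\subseteq Q(k)$, and let $\mu(n)$ be weight vectors on $Q$, which may depend on the data. If the sequence is a.s. bounded, then $\mu(n)\cdot\hat s\to s_k$ a.s. If it converges a.s. to a deterministic $\mu$, then

$$\sqrt n\,\bigl(\mu(n)\cdot\hat s-s_k\bigr)\Rightarrow N(0,\mu\cdot G_Q\mu).$$

In particular, $\mu^*(\hat G_Q)\cdot\hat s$ is consistent and has the minimal asymptotic variance $v_Q$.

Taking $Q=Q(k)$ gives [6, Theorems 1, 2, and 4]. Taking all pairs between two disjoint clades gives [6, Theorem 8]. Since $r_k=s_k-s_{f(k)}$, differences give consistent estimators of the link variances. Here $s_0=0$, and at a leaf $i$ we use $\hat s_{ii}$.

### B. Signs of the Weights

The weights in [6] are introduced as nonnegative, but the minimization there imposes only that they sum to one. We follow the latter convention, because the optimality statement can fail under the former.

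For example, take a lossless tree in which a link of variance $4$ feeds three leaf links of variances $1,3,3$. Order the pairs as $12,13,23$. Expanding (3) gives

$$G=\kappa\,\mathbf 1\mathbf 1^{\mathsf T}+\begin{pmatrix}19&4&12\\4&19&12\\12&12&33\end{pmatrix},$$

where $\kappa$ is the variance of the squared centered delay on the shared link. The vector $(21,21,-1)/41$ sums to one, and $G$ maps it to a multiple of $\mathbf 1$. It is therefore $\mu^*(G)$.

Whenever (4) is nonnegative, it is of course also optimal among convex weights.

## IV. Topology Inference

### A. Grouping and Pruning

The algorithm BDT of [6] maintains a partition of $R$ into **current blocks**. A **block** is a set that is current at some stage.

1. Start with the singletons, and set $h(\{i\})=\hat s_{ii}$.
2. Give each pair of distinct current blocks a score
$$w(A,B)=\sum_{i\in A,\,j\in B}\mu^{A,B}_{ij}\hat s_{ij},$$
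where $\mu^{A,B}$ is a weight vector.
3. Choose any pair $A,B$ of maximal score and replace it by $U=A\cup B$. Set
$$h(U)=w(A,B),\qquad \hat r_A=h(A)-h(U),\qquad \hat r_B=h(B)-h(U).$$
4. Repeat steps 2 and 3 until only $R$ remains, and set $\hat r_R=h(R)$.

The output is the binary tree whose clades are the blocks, with estimated link variances $\hat r_U$. The algorithm $\mathrm{DT}(\varepsilon)$ runs BDT and then deletes every nonsingleton block with $\hat r_U\le\varepsilon$.

### B. Deterministic Reconstruction

For $U\subseteq R$, put $r(U)=r_k$ if $U=R(k)$, and $r(U)=0$ if $U$ is not a clade.

*Theorem 2:* Run BDT on any symmetric matrix $\hat s$, using weight vectors that satisfy $\sum|\mu_{ij}^{A,B}|\le M$. Put

$$\eta=M\max_{i,j\in R}|\hat s_{ij}-s_{ij}|.$$

Suppose that $2\eta<r_k$ for every link $k\notin R$. Then every clade is a block, and every block $U$ satisfies

$$|\hat r_U-r(U)|\le2\eta.$$

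With exact covariances, $\eta=0$, so pruning at zero leaves precisely the clades. This gives [6, Theorems 6 and 7], under any tie-breaking rule.

### C. Inference From Measured Delay Covariances

Two rules for the weights appear in [6].

The **minimum variance rule** of [6, Section V-B] takes $\mu^{A,B}=\mu^*(\hat G_Q)$, where $Q$ is the set of pairs between $A$ and $B$.

The **recursive rule** of [6, Fig. 7] averages the delay traces of the merged blocks. By bilinearity of the sample covariance, this amounts to starting from $w(\{i\},\{j\})=\hat s_{ij}$ and setting

$$w(A\cup B,C)=\psi\,w(A,C)+(1-\psi)\,w(B,C),\qquad \psi=\frac{\delta(A)}{\delta(A)+\delta(B)}. \tag{5}$$

Here

$$\delta(A)=\det\bigl[h(U_{ij})-h(A\cup B)\bigr]_{i,j\in A},$$

where $U_{ij}$ is the smallest block containing $i$ and $j$, and $\delta(B)$ is defined likewise. We use (5) as the definition whether or not there is loss. Exchanging $\psi$ and $1-\psi$, as in [6, (17)], does not affect the proof.

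*Theorem 3:* In the model of Section II, run BDT with the minimum variance rule, the recursive rule, or any rule whose weights are a.s. bounded as $n\to\infty$. Then $\max_U|\hat r_U-r(U)|\to0$ a.s., where $U$ ranges over the blocks. Furthermore:

(i) If $\mathcal T$ is binary, then a.s. BDT returns $\mathcal T$ for all large $n$.

(ii) Let $\mathcal T$ be arbitrary, and let $\varepsilon>0$ differ from $r_k$ for every link $k\notin R$. Then a.s. $\mathrm{DT}(\varepsilon)$ returns $\mathcal T^\varepsilon$ for all large $n$. In particular, it eventually returns $\mathcal T$ if $0<\varepsilon<\min_k r_k$.

In both cases the probability of misclassification tends to zero.

This contains [6, Theorems 9–11].

## V. Conclusion

Under the independence and moment assumptions of Section II, consistency of the delay-variance classifier rests on one invariant: the receivers below a link lie in one current block or form a union of current blocks. The induction that maintains it also shows that true links receive nearly their true variances and spurious links receive nearly zero. Probability enters only through convergence of the sample covariances and boundedness of the weights.

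## Appendix: Proofs of Theorems

We use the strong law of large numbers and the central limit theorem for independent, identically distributed vectors with finite first and second moments, respectively. We also use Slutsky's lemma: if $Y_n\Rightarrow Y$ and $a_n$ tends in probability to a constant vector $a$, then $Y_n+a_n\Rightarrow Y+a$ and $a_n\cdot Y_n\Rightarrow a\cdot Y$. See [13, Chapter 2].

### Proof of Theorem 1

(i) Let $I_{ij}$ indicate that a probe reaches $i$ and $j$, and put

$$\xi_{ij}=I_{ij}(Z_iZ_j-s_{ij})/\beta_{ij}.$$

The vector $\xi$ has mean zero and covariance matrix $G$. Let the sums below run over the $n$ probes, and let $N=\sum I_{ij}$. A sample covariance is unchanged by shifting the variables, so

$$(N-1)(\hat s_{ij}-s_{ij})=\beta_{ij}\sum\xi_{ij}+s_{ij}-\frac1N\Bigl(\sum I_{ij}Z_i\Bigr)\Bigl(\sum I_{ij}Z_j\Bigr).$$

Now $N/n\to\beta_{ij}>0$, and each of the three sums is $O_P(\sqrt n)$. Hence

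$$\sqrt n(\hat s_{ij}-s_{ij})=n^{-1/2}\sum\xi_{ij}+o_P(1),$$

and the central limit theorem gives the stated limit.

For positive definiteness, write $\Delta_a=D_a-\mathrm ED_a$, and let $\ell\ne m$ be leaves. By independence, $\mathrm E[\Delta_a\Delta_b\Delta_\ell\Delta_m]=0$ unless $\{a,b\}=\{\ell,m\}$. The term $\Delta_\ell$ occurs in $Z_i$ only when $i=\ell$. Therefore

$$\mathrm E[\xi_{ij}\Delta_\ell\Delta_m]=\begin{cases}r_\ell r_m,&\{i,j\}=\{\ell,m\},\\0,&\text{otherwise.}\end{cases}$$

If $x\cdot Gx=0$, then $x\cdot\xi=0$ a.s. Multiplying by $\Delta_\ell\Delta_m$ and taking expectations gives $x_{\ell m}=0$ for every pair.

(ii) We use the classical Gauss–Markov argument [1]. Write $\mu^*=\mu^*(G_Q)$, so that $G_Q\mu^*=v_Q\mathbf 1$. Any weight vector is $\mu=\mu^*+x$ with $x\cdot\mathbf 1=0$. Thus

$$\mu\cdot G_Q\mu=v_Q+x\cdot G_Qx,$$

which exceeds $v_Q$ unless $x=0$. The last assertion holds because $\hat G_Q\to G_Q$ a.s. and (4) is continuous at every positive definite matrix.

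(iii) Since the weights sum to one and $s_{ij}=s_k$ on $Q$,

$$\mu(n)\cdot\hat s-s_k=\sum_{\{i,j\}\in Q}\mu_{ij}(n)(\hat s_{ij}-s_{ij}).$$

For bounded weights, the right side tends to zero a.s. For convergent weights, multiply by $\sqrt n$ and apply (i) and Slutsky's lemma. ∎

### Proof of Theorem 2

At any stage, call a clade **open** if it is not contained in a current block. We show by induction that *every open clade is a union of current blocks*. This holds at the start. Assume that it holds before a merge.

Let $A\ne B$ be any current blocks, with $i\in A$ and $j\in B$. A clade containing $i$ and $j$ is open, so it contains $A\cup B$. Hence $s_{ij}=\sigma(A\cup B)$ by (1) and (2). Since the weights sum to one,

$$|w(A,B)-\sigma(A\cup B)|\le\eta. \tag{6}$$

Now let $A,B$ be the pair that is merged. We claim that

$$\text{an open clade contains both of }A,B\text{ or neither.} \tag{7}$$

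Suppose that an open clade $R(k)$ contains $A$ but not $B$. Being open, it contains another current block $C$. Every clade containing $A\cup B$ meets $R(k)$ without lying inside it, and so strictly contains $R(k)$. Thus

$$\sigma(A\cup C)\ge\sigma(A\cup B)+r_k.$$

As $r_k>2\eta$, (6) gives $w(A,C)>w(A,B)$, contrary to the choice of $A,B$. This proves (7), which completes the induction.

Singleton clades are blocks from the start. Any other clade ceases to be open at some merge, say of $A$ and $B$. It then lies inside $A\cup B$ and is a union of at least two of the blocks current before that merge. Hence it equals the block $A\cup B$.

Finally, suppose that $A$ is merged with $B$. By (7), a clade containing $A$ but not $B$ is not open, so it equals $A$. Therefore

$$\sigma(A)-\sigma(A\cup B)=r(A).$$

Also $\sigma(R)=r(R)$. Every block satisfies $|h(U)-\sigma(U)|\le\eta$: use (6) for merged blocks, and (2) with $M\ge1$ for singletons. The bound on $\hat r_U$ follows by subtraction. ∎

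### Proof of Theorem 3

Suppose first that the weights are a.s. bounded. Then $\eta\to0$ a.s. By Theorem 2, every clade is a block for all large $n$, and $\max_U|\hat r_U-r(U)|\to0$.

A binary tree has $2\#R-1$ clades, which is also the number of blocks. This proves (i). In (ii), $\varepsilon$ differs from each of the finitely many values $r(U)$ with $\#U\ge2$. For large $n$, a nonsingleton block therefore survives pruning exactly when $r(U)>\varepsilon$. This proves (ii). The error probabilities tend to zero by bounded convergence.

It remains to check boundedness for the two rules of [6]. Under the minimum variance rule there are finitely many possible pairs $A,B$, and the weights of each converge a.s. by Theorem 1(ii).

Under the recursive rule we show that the weights are eventually convex. Since $s_{ii}-s_{ij}\ge r_i>0$ for $i\ne j$, a.s. for all large $n$ the following holds at the start of the run:

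$$w(A,C)\le h(A)\ \text{ for all current }A\ne C,\ \text{ strictly if }\#A=1. \tag{8}$$

Suppose that (8) has held up to the merge of $A$ and $B$. Then $\hat r_U\ge0$ for all blocks $U\subseteq A$, strictly for singletons. Let $\mathbf 1_U\in\mathbb R^A$ be the indicator of $U$. Telescoping gives

$$\bigl[h(U_{ij})-h(A\cup B)\bigr]_{i,j\in A}=\sum_{\text{blocks }U\subseteq A}\hat r_U\,\mathbf 1_U\mathbf 1_U^{\mathsf T}.$$

This matrix is positive definite, so $\delta(A)>0$. Likewise $\delta(B)>0$, and hence $0<\psi<1$.

By (5), each new score $w(A\cup B,C)$ is at most $\max\{w(A,C),w(B,C)\}$. This maximum is at most $w(A,B)=h(A\cup B)$ by the choice of $A,B$. It is also at most $h(C)$, strictly if $C$ is a singleton, by (8). Thus (8) persists. All updates are convex, and we may take $M=1$. ∎
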